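# The Price of Greed: How Many Wrong Atoms Must Orthogonal Matching Pursuit Select?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal matching pursuit (OMP) can recover signals far beyond the reach of the Exact Recovery Condition if it is allowed to select some wrong atoms. This article asks how few wrong selections a well-designed dictionary can guarantee for $m$-term signals in dimension $d$. The answer is about $m^2/d$. The lower bound holds, up to logarithmic factors, for every stable dictionary with at least $2d$ atoms. When the number of atoms is superpolynomial but at most $\exp(d^{o(1)})$, it holds up to a factor $d^{o(1)}$ for every dictionary with unique sparse representations, provided that the greedy step has a positive tolerance, however small. Random dictionaries attain the bound up to logarithmic factors.**

***Index Terms*—Exact Recovery Condition, greedy algorithms, lower bounds, orthogonal matching pursuit (OMP), sparse approximation.**

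## I. Introduction

A greedy algorithm can survive a bad decision. If OMP selects an atom that does not belong to the signal, it may still find the correct atoms later, and the final least-squares fit then discards the intruder. Each wrong selection costs one extra step.

Existing theory describes two extremes. Tropp [1] characterized the supports on which OMP never errs. His coherence estimates rule out errors for $m$-term signals once the dimension $d$ is of order $m^2$. At the other extreme, Zhang [2] showed that dimension of order $m\log N$ suffices for a dictionary of $N$ atoms if we accept $O(m)$ errors. These results leave a design question.

> Given the dimension and the sparsity level, what is the least number of wrong selections that any dictionary can guarantee?

One wrong selection is easy to analyze, because the first step of OMP only compares linear functionals. Forcing many is harder. Each error changes the geometry of the remaining problem, and a dictionary might contain auxiliary atoms whose selection prevents further errors. We show that, under broad conditions, no such design helps.

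### A. Major Results

Consider a dictionary of $N$ unit vectors in $\mathbb R^d$ or $\mathbb C^d$. Let $w(m)$ be the largest number of wrong atoms that OMP can select on a signal with at most $m$ terms. The letters $c$ and $C$ denote positive absolute constants. We always assume $N\ge16$.

**Theorem A:** *Suppose that $N\ge 2d$ and that the Gram matrix of every $m$ atoms has least eigenvalue at least $\lambda>0$. Then*
$$w(m)+1\ \ge\ c\left(\frac{\lambda}{\log N}\right)^{20}\frac{m^2}{d}.$$

A lower eigenvalue bound is what any method needs to recover coefficients stably. The theorem assumes no randomness, no small coherence, and no upper eigenvalue bound. We have not optimized the exponent.

For large dictionaries, stability is unnecessary as well. Define $w_\alpha(m)$ like $w(m)$, but allow the selection of any atom whose correlation is at least $\alpha$ times the maximum.

**Theorem B:** *Suppose that $2m\le d\le N$ and that every $2m$ atoms are linearly independent. For every $\alpha<1$,*
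$$w_\alpha(m)+1\ >\ \frac{m^2}{d^{1+\varepsilon}},\qquad \varepsilon=C\left(\frac{\log d}{\log N}+\frac{\log\log N}{\log d}\right)^{1/3}.$$

The independence hypothesis says only that $m$-term representations are unique. The bound does not deteriorate as $\alpha\to1$. Both theorems have the right order.

**Theorem C:** *If $Cm\log^5N\le d\le N$, some dictionary has least eigenvalue at least $1/2$ on every $2m$ atoms and satisfies $w_{1/2}(m)\le Cm^2\log^3N/d$.*

For example, take $d=m^{\beta}$ with $1<\beta<2$, and $N=\lceil\exp(\log^2d)\rceil$. For $\frac12\le\alpha<1$, the least value of $w_\alpha(m)$ over *all* dictionaries with unique $m$-term representations is $m^{2-\beta+o(1)}$. Dimension and errors therefore trade against each other at the rate $d\cdot w\approx m^2$, and the results of Tropp and Zhang lie at the two ends of this curve.

Section III proves Theorems A and C, and Section IV proves Theorem B.

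## II. Background

### A. Important Definitions

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. Projection destroys normalization, so we work with *systems*: families of at most $N$ vectors $\varphi_\omega\in\mathbb F^d$ of arbitrary lengths, still called atoms. The matrix $\Phi_\Lambda$ has the atoms indexed by $\Lambda$ as columns, and $\operatorname{span}\Lambda$ is its range. We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the Euclidean or operator norm, the Frobenius norm, and the sum of singular values. The orthogonal projector onto a subspace $W$ is $P_W$.

An atom $j\in T$ is *$(\delta,b)$-redundant in $T$* if some $h\in\mathbb F^T$ satisfies
$$h_j=1,\qquad\|\Phi_Th\|^2\le\delta,\qquad\|h\|^2\le b.$$

*Proposition 2.1:* In any set of $2d$ atoms, at least $2d/3$ are $(0,4)$-redundant.

*Proof:* The projector $\Pi$ onto the kernel has trace at least $d$. Hence at least $2d/3$ of its diagonal entries are at least $1/4$. For each such index, take $h=\Pi e_j/\Pi_{jj}$. □

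### B. Algorithms

OMP repeatedly selects an atom that maximizes the *correlation* $|\langle r,\varphi_\omega\rangle|$. Here the residual $r$ is the component of the signal orthogonal to the atoms already selected. A *run* ends when $r=0$. The weak version, WOMP($\alpha$), may select any atom with at least $\alpha$ times the maximal correlation.

Let $\operatorname{err}(\Lambda)$ be the largest number of atoms outside $\Lambda$ selected in a run of OMP on a signal in $\operatorname{span}\Lambda$. As in [1], ties are resolved against the algorithm. Then $w(m)=\max_{|\Lambda|\le m}\operatorname{err}(\Lambda)$, and $w_\alpha(m)$ is the same quantity for WOMP($\alpha$).

### C. Tools

We use three standard facts.

*1) Gaussian vectors.* If $y$ is a real standard Gaussian vector and $A$ is a matrix, then $\|Ay\|\le\|A\|_F+u\|A\|$ except with probability $e^{-u^2/2}$. By the Paley–Zygmund inequality, $\|Ay\|^2\ge\frac12\|A\|_F^2$ with probability at least $1/12$.

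*2) Sampling.* The matrix Bernstein inequality [3] gives a constant $c_0$ with the following property. Take at most $N$ vectors with $\|u_i\|^2\le c_0/\log N$, and independent $\xi_i\in\{0,1\}$ with $\sum(\mathbb E\xi_i)u_iu_i^*\preceq I$. With probability at least $0.99$,
$$\Big\|\sum(\xi_i-\mathbb E\xi_i)u_iu_i^*\Big\|\le\tfrac1{10}.\tag{1}$$

*3) Sign patterns.* At most $N$ real quadratic polynomials in $v$ variables realize at most $(CN)^v$ patterns in $\{-,0,+\}$ [4], [5].

### D. Related Work

The Exact Recovery Condition and its converse are in [1]. Rauhut [6] showed that random partial Fourier matrices with $d\lesssim m^{3/2}$ are unlikely to permit uniform recovery in $m$ steps. Davenport and Wakin [7] gave a restricted isometry condition for $m$-step recovery. Chen, Li, Tian, and Zhu [8] proved a quadratic dimension bound for an $\ell_\infty$ version of the restricted isometry property. Zhang's bound of $30m$ steps [2] was reduced to $2.8m$ by Wang and Shim [9], and Livshitz and Temlyakov [10] obtained $(1+\epsilon)m$ steps for random signals. None of these works gives a lower bound on the number of errors that applies across dictionaries.

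We borrow several devices. Steering OMP with components of very different sizes appears in Soussen *et al.* [11]. Sampling a representation in proportion to its coefficients is Maurey's empirical method. The bound on the covariance left after projecting out a random sample is familiar from Nyström approximation [12]. The logarithmic stability of triangular factors is treated in [13].

## III. Errors over Stable Dictionaries

### A. Few Errors Force Small Correlations

The Exact Recovery Condition limits the total influence of a support on one outside atom. We need a substitute that tolerates $\ell$ errors. It treats $n$ outside atoms together and discards roughly $\ell$ directions.

*Lemma 3.1:* Let $R,S,J$ be disjoint index sets with $|J|=n$, and let the atoms in $S\cup J$ have norm at most one. Let $P$ project onto $(\operatorname{span}R)^\perp$. Put $F=P\Phi_S$ and $M=\Phi_J^*F$. Suppose that $K\ge\log N$, that $\ell\ge0$ is an integer, and that

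1. $\operatorname{err}(\Lambda)\le\ell$ for all $\Lambda\subset R\cup S$;
2. $\|F\|^2\le K$, and at most $\ell$ eigenvalues of $F^*F$ are below $1/K$.

Then some subspace $W\subset\mathbb F^J$ of codimension at most $CK^5\ell$ satisfies
$$\sum_{i\in S}\|P_WM_i\|\le CK^4n,$$
where the $M_i$ are the columns of $M$.

*Proof:* **Step 1: What a run provides.** We construct a family $\mathcal V$ of at most $N^{C\ell}$ subspaces of $\mathbb F^J$, each of dimension at most $5\ell$, with the following property. For every nonzero $x\in\mathbb F^S$ and integer $t\ge1$,
$$M(x-a)=v+z,\tag{2}$$
where $a$ has at most $2t$ nonzero entries, $\|a\|\le6K\|x\|$, the vector $v$ lies in a member of $\mathcal V$, and $\|z\|_\infty\le\sqrt{K/t}\,\|x\|$.

Choose $s_R\in\operatorname{span}R$ generically, so that any set of atoms whose span contains $s_R$ spans all of $\operatorname{span}R$. Run OMP on $Ls_R+\Phi_Sx$. Along some sequence $L\to\infty$, the selections are identical. Dividing the selection inequalities by $L$ and passing to the limit shows that this run begins with a complete run for $s_R$. That initial segment uses at most $\ell$ atoms outside $R$. Afterwards, the residual is orthogonal to $\operatorname{span}R$ and has norm at most $\sqrt K\|x\|$.

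Each later selection from $S$ lowers the squared residual norm by at least the square of the maximal correlation. Hence there is a moment, after fewer than $t$ such selections, when all correlations are at most $\sqrt{K/t}\|x\|$. If the run ends before the $t$th such selection, take the final moment. The residual at this moment has the form
$$r=F(x-a')-P\Phi_Eb,$$
where $|E|\le2\ell$ and $a'$ is supported on a set $A$ with $|A|<t$.

The coefficients $a'$ may be huge, because wrong atoms may nearly cancel correct ones. We now isolate that effect. Let $V_0$ be spanned by the eigenvectors of $F^*F$ with eigenvalue below $1/K$. Inverting the other singular values gives a matrix $F^\dagger$ with $\|F^\dagger\|\le\sqrt K$ and $F^\dagger F=I-P_{V_0}$. Thus $a'=u-e$, where
$$u=x-F^\dagger r,\qquad e\in V_E:=V_0+\operatorname{range}(F^\dagger P\Phi_E).$$
We have $\|u\|\le\beta:=2K\|x\|$ and $\dim V_E\le3\ell$.

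Let $Y=\{i:|e_i|>\beta/\sqrt t\}$, and let $e_Y$ denote $e$ with its entries off $Y$ set to zero. Since $e=u$ off $A$, we get $|Y\setminus A|\le t$ and $\|e-e_Y\|^2\le2\beta^2$. So $a=a'+e_Y=u-(e-e_Y)$ has at most $2t$ nonzero entries and norm at most $3\beta$. Equation (2) holds with
$$z=\Phi_J^*r,\qquad v=\Phi_J^*P\Phi_Eb-Me_Y.$$
The vector $v$ lies in a subspace of dimension at most $5\ell$ determined by $(E,Y)$. There are at most $N^{C\ell}$ choices of $E$. For each, the sign-pattern bound leaves at most $N^{C\ell}$ choices of $Y$.

**Step 2: A signal aimed at $J$.** Fix a subspace $W$, and suppose the columns of $B=P_WM$ have norm at most $\kappa$, where $0<\kappa\le\sqrt n$. We claim that
$$\|B\|_F^2\le C'K^3\big(n\kappa+\ell\|B\|^2\big)\tag{3}$$
for an absolute constant $C'$.

Assume $B\ne0$. Draw a standard Gaussian $y\in\mathbb R^J$ and set $x=B^*y$. By the Gaussian facts and a union bound, with positive probability
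$$\|x\|\ge\|B\|_F/\sqrt2,\qquad\|y\|\le10\sqrt n,\qquad\|x\|_\infty\le C\kappa\sqrt K,$$
and $\|P_{P_WV}\,y\|\le C\sqrt{\ell K}$ for all $V\in\mathcal V$.

Fix such a $y$, and apply (2) with $t=\lceil n/\kappa\rceil$. Let $V\in\mathcal V$ contain $v$. The vector $y'=P_Wy-P_{P_WV}\,y$ is orthogonal to $v$ and satisfies $\|y'\|_1\le10n$. Moreover, $M^*y'=x-g$ with $\|g\|\le C\|B\|\sqrt{\ell K}$. Pairing (2) with $y'$ gives
$$\|x\|^2\le\sqrt{2t}\,\|a\|\,\|x\|_\infty+\|x-a\|\,\|g\|+10n\|z\|_\infty.$$
Therefore $\|x\|\le CK^{3/2}(\kappa\sqrt t+\sqrt\ell\|B\|+n/\sqrt t)$, which implies (3).

**Step 3: Discarding directions.** By interlacing, the hypotheses pass to subsets $S'\subset S$. So (3) applies to any selection of columns. Start with $S'=S$, $W=\mathbb F^J$, and $\kappa=\sqrt n$, and let $B$ consist of the columns of $P_WM$ in $S'$.

If $\|B\|_F^2>2C'K^3n\kappa$, then (3) forces $\ell\ge1$ and $\|B\|^2\ge\|B\|_F^2/(2C'K^3\ell)$. In that case, remove a leading left singular direction of $B$ from $W$, and repeat. Initially $\|B\|_F^2\le Nn\kappa$, so this stops after at most $CK^4\ell$ removals.

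The columns that still have norm above $\kappa/2$ now have total norm at most $2\|B\|_F^2/\kappa\le CK^3n$. Delete them from $S'$, halve $\kappa$, and begin another round. Later reductions of $W$ only shrink the deleted columns. After $C\log N$ rounds, $\kappa\le1/N$, and the remaining columns contribute at most one. Summing over the rounds completes the proof. □

### B. Transferring Independence to Larger Sets

The next theorem drives both lower bounds. If OMP errs rarely, then approximate independence of small sets spreads to much larger sets.

*Theorem 3.2 (Transfer):* There is an absolute constant $C_1$ with the following property. Let $T$ index atoms of norm at most one. Let $0<\delta\le1$, $b\ge1$, and $K\ge C_1\delta^{-1}\log N$. Let $n\ge1$ and $0\le\ell\le n/K^6$ be integers, and put
$$k=K^7\sqrt{nb|T|}.$$
Suppose that every $\Lambda\subset T$ with $|\Lambda|\le k$ has $\operatorname{err}(\Lambda)\le\ell$ and contains at most $\ell$ atoms that are $(\delta,K^{19}b)$-redundant in $\Lambda$. Then at most $100b(n-1)$ atoms are $(10^{-4}\delta,b)$-redundant in $T$.

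*Proof:* We take $C_1$ large compared with the other absolute constants. Suppose that $p>100b(n-1)$ atoms are redundant.

**Step 1: Choosing targets.** Pick a random set $J$ of $n$ redundant atoms. Let $X$ be the $T\times J$ matrix whose columns are their witnesses $h$, and write $X_i$ for its rows. Then
$$\|X\|_F^2\le nb,\qquad\|\Phi_TX\|_F^2\le10^{-4}\delta n.\tag{4}$$
The square submatrix $X_J$ has unit diagonal. For $n>1$,
$$\mathbb E\|X_J-I\|_F^2\le nb\,\frac{n-1}{p-1}\le\frac n{80}.$$
We may therefore fix $J$ so that at most $n/20$ singular values of $X_J$ are below $1/2$. This is automatic when $n=1$.

**Step 2: Sampling a support.** For $i\in T\setminus J$, set $p_i=K^6\|X_i\|$. Call $i$ *heavy* if $p_i>1/40$ and *light* otherwise. By (4), at most $1600K^{12}nb$ indices are heavy.

Independently, place each light index in $R_0$, in $S$, or in a reserve, with respective probabilities $p_i$, $p_i$, and $38p_i$. Otherwise leave it out. Let $R$ consist of $R_0$ and the heavy indices. Let $T'$ consist of $J$, $R$, $S$, and the reserve. Since $\sum p_i\le K^6\sqrt{nb|T|}$, we have $|T'|\le k$ with probability at least $0.99$.

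Let $P$ project onto $(\operatorname{span}R)^\perp$, and put $A=\sum_{\rm light}p_i\varphi_i\varphi_i^*$ and $\beta=c_0^{-1}\log N$. Apply (1) to the vectors $(A+\beta I)^{-1/2}\varphi_i$. With probability at least $0.98$, the sums of $\varphi_i\varphi_i^*$ over $R_0$ and over $S$ both lie between $A-\frac1{10}(A+\beta I)$ and $A+\frac1{10}(A+\beta I)$. The projector $P$ annihilates the first sum. Hence
$$\|PAP\|\le\beta/9,\qquad\|P\Phi_S\|^2\le\beta\le K.\tag{5}$$

Put $M_i=\Phi_J^*P\varphi_i$, which vanishes for $i\in R$. Define $\mathcal E$ by
$$\sum_{i\in T\setminus J}M_iX_i=\sum_{i\in S}\frac{1-p_i}{p_i}M_iX_i+\mathcal E.\tag{6}$$
Given $R$, the remaining light indices enter $S$ independently with probabilities $p_i/(1-p_i)$. So $\mathcal E$ has conditional mean zero, and
$$\mathbb E\big[\|\mathcal E\|_F^2\mid R\big]\le K^{-12}\sum_{\rm light}p_i\|M_i\|^2\le K^{-12}n\|PAP\|.$$
At a further cost of $0.01$ in probability,
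$$\|\mathcal E\|_*\le\sqrt n\,\|\mathcal E\|_F\le n/K^2.\tag{7}$$

**Step 3: The sample is well conditioned.** Condition on $T'$, with $|T'|\le k$. Let $G$ be its Gram matrix, and set $\eta=\delta/(K^{19}b)$. Call an index *good* if it is not $(\delta,K^{19}b)$-redundant in $T'$. All but at most $\ell$ indices are good. For good $i$,
$$\big((G+\eta I)^{-1}\big)_{ii}=\Big(\min_{h_i=1}h^*(G+\eta I)h\Big)^{-1}\le1/\delta.\tag{8}$$

We first show that the shift $\eta$ matters in few directions. Let $\Pi$ be the spectral projector of $G$ for $[0,2\eta]$. Then $\Pi\preceq3\eta(G+\eta I)^{-1}$, so $\Pi_{ii}\le3/(K^{19}b)$ for good $i$.

Put $U=J\cup R\cup S$ and consider $\sum_{i\in U}\Pi e_ie_i^*\Pi$. The light indices of $T'$ enter $U$ independently with probability $1/20$. By (1), with probability at least $0.99$, the good light indices contribute a matrix of norm at most $1/4$. The other indices contribute trace at most
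$$\ell+1601K^{12}nb\cdot\frac3{K^{19}b}\le\frac{2n}{K^6}.$$
Thus the principal submatrix $\Pi_U$ has at most $8n/K^6$ eigenvalues above $1/2$. Since $G\succeq2\eta(I-\Pi)$, it follows that
$$z^*Gz\ge\tfrac12z^*(G+\eta I)z$$
on a subspace of $\mathbb F^U$ of codimension at most $8n/K^6$.

Let $\Gamma$ be the Schur complement of $G+\eta I$ obtained by eliminating $R$. For $x\in\mathbb F^{J\cup S}$, we have $P\Phi_{J\cup S}x=\Phi_Uz$ for an extension $z$ that depends linearly on $x$. Consequently,
$$\|P\Phi_{J\cup S}x\|^2\ge\tfrac12x^*\Gamma x\tag{9}$$
on a subspace of codimension at most $8n/K^6$. The matrix $\Gamma^{-1}$ is a principal submatrix of $(G+\eta I)^{-1}$, so (8) bounds its good diagonal entries.

Let $J'$ be the good part of $J$. Then $\operatorname{tr}(\Gamma_{J'})^{-1}\le\operatorname{tr}(\Gamma^{-1})_{J'}\le n/\delta$. Hence at most $n/10$ eigenvalues of $\Gamma_{J'}$ are below $\delta/10$. By (9),
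$$\|P\Phi_Jy\|^2\ge\frac\delta{20}\|y\|^2\quad\text{for }y\in Y_0,\tag{10}$$
where $Y_0\subset\mathbb F^J$ has codimension at most $n/10+9n/K^6$.

Next, condition on $R$ too. Each remaining light index of $T'$ enters $S$ independently with probability $1/39$. Let $\Pi'$ be the spectral projector of $\Gamma$ for $[0,\delta']$, where $\delta'=c_0\delta/\log N$. Because $\Pi'\preceq\delta'\Gamma^{-1}$, its good diagonal entries are at most $c_0/\log N$. By (1), with probability at least $0.99$, the good part $S'$ of $S$ satisfies $\|\Pi'_{S'}\|\le1/4$. Then $\Gamma_{S'}\succeq\frac34\delta'I$. By (9), at most $9n/K^6$ eigenvalues of $\Phi_S^*P\Phi_S$ are below $1/K$.

**Step 4: The contradiction.** Fix an outcome in which all these events occur. Lemma 3.1 applies with $\lfloor9n/K^6\rfloor$ in place of $\ell$. It gives a subspace $W$ of codimension at most $n/10$. By (6) and (7),
$$\Big\|P_W\sum_{i\in T\setminus J}M_iX_i\Big\|_*\le K^{-6}\sum_{i\in S}\|P_WM_i\|+\frac n{K^2}\le\frac{Cn}{K^2}.\tag{11}$$

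The space $Y_0\cap W$ has dimension at least $3n/4$. By (10), it has a basis matrix $Z$ with $\|Z\|\le\sqrt{20/\delta}$ such that $O=P\Phi_JZ$ has orthonormal columns. We have the identity
$$O^*\Phi_JX_J=O^*\Phi_TX-Z^*\sum_{i\in T\setminus J}M_iX_i.\tag{12}$$
Since $O^*\Phi_JZ=I$, the matrix $O^*\Phi_J$ has at least $3n/4$ singular values of size at least $\sqrt{\delta/20}$. By Step 1, the left side of (12) has at least $n/2$ singular values of size at least $\sqrt{\delta/80}$. Its nuclear norm is therefore at least $n\sqrt\delta/18$.

By (4) and (11), the nuclear norm of the right side is at most
$$\frac{n\sqrt\delta}{100}+\frac{Cn}{K^2\sqrt\delta}<\frac{n\sqrt\delta}{18}.$$
This is a contradiction. □

### C. Proof of Theorem A

The hypotheses imply $m\le d$. Take any set $T$ of $2d$ atoms, and put
$$\delta=\lambda/2,\quad b=4,\quad K=C_1\delta^{-1}\log N,\quad\ell=w(m),\quad n=\lceil K^6(\ell+1)\rceil.$$
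Sets of at most $m$ atoms contain no $(\delta,K^{19}b)$-redundant atom.

Suppose that $k=K^7\sqrt{8nd}\le m$. Theorem 3.2 and Proposition 2.1 give $2d/3\le400n$. Then $k>d\ge m$, a contradiction. Hence
$$m^2<8K^{14}nd\le16K^{20}(w(m)+1)\,d.\qquad\square$$

### D. Sharpness

The upper bound uses conventional restricted isometry reasoning. We include it to show that the lower bounds have the correct order.

*Proposition 3.3:* Suppose that the atoms have unit norm and that every Gram matrix $G$ of at most $2m$ atoms satisfies $\|G-I\|\le\delta$, where $0<\delta\le c/\log^2(2m)$. Then $w_{1/2}(m)\le C\delta^2m\log^2(2m)$.

*Proof:* Stop the run if it makes its $m$th error. List the selected atoms in order, followed by the unselected atoms of the support. Let $x$ be the coefficient vector on this list, and factor the Gram matrix as $G=U^*U$, with $U$ upper triangular with positive diagonal.

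The matrix $E=U-I$ satisfies $E+E^*=G-I-E^*E$. Splitting a triangle into dyadic blocks gives $\|E\|\le\tau(\delta+\|E\|^2)$ with $\tau\le C\log(2m)$. The same holds along the path $I+\theta(G-I)$, $0\le\theta\le1$. Since $4\tau^2\delta<1$, continuity gives $\|E\|\le\eta:=2\tau\delta$. We may assume $\eta\le1/24$.

Let $x^t$ retain the entries of $x$ in positions $t$ and later. Just before step $t$, the vector of inner products with the listed atoms is $U^*(Ux^t)^t$. It differs from $x^t$ by at most $3\eta\|x^t\|$. If selection $t$ is wrong, its correlation is at most $|(Ex^u)_t|$ for every $u\le t$.

Assign position $t$ to epoch $p$ when $2^{-p-1}<\|x^t\|\le2^{-p}$. Suppose epoch $p$ contains $w_p>0$ wrong positions, and let $m_p$ count its support positions. Taking $u$ to be the start of the epoch shows that some wrong selection $t$ has correlation at most $\eta2^{-p}/\sqrt{w_p}$. At that time, every correlation is at most twice this value.

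The entries of $x^t$ in epochs $p$ and $p+1$ have norm at least $2^{-p-2}$. Therefore
$$\tfrac14\le3\eta+2\eta\sqrt{(m_p+m_{p+1})/w_p}.$$
So $w_p\le256\eta^2(m_p+m_{p+1})$. The total number of errors is at most $512\eta^2m<m$, and the run was never stopped. □

A normalized random sign matrix has $\delta\le C\sqrt{m\log N/d}$ with positive probability [14]. Theorem C follows.

## IV. Errors over General Dictionaries

An unstable dictionary may have structure at many scales. We first exhaust the errors that are cheap to force. We then locate a well-separated cluster in the remaining system and apply the Transfer Theorem repeatedly.

### A. Passing to a Projected System

For a set $I$, the *system modulo $I$* consists of the atoms outside $I$, projected onto $(\operatorname{span}I)^\perp$.

*Lemma 4.1:* Suppose that every $2m$ atoms are independent and that $w_\alpha(m)\le m/(2D_0)$, where $\alpha<1$, $D_0>1$, and $m\ge4$. There is a set $I$ with $|I|\le m$ such that the system modulo $I$ satisfies
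$$\operatorname{err}(\Lambda)\le|\Lambda|/D_0\quad\text{for }|\Lambda|\le m/2.\tag{13}$$
For every $o\notin I$, the system modulo $I\cup\{o\}$ satisfies
$$\operatorname{err}(\Lambda)\le2|\Lambda|/D_0\quad\text{for }|\Lambda|\le m/4.\tag{14}$$

*Proof:* Call a run *strict* if each selected correlation exceeds $\alpha$ times the maximum. Runs of OMP are strict.

Strict runs can be concatenated. Suppose a complete strict run on $s$ selects $I$. For any $s'$ and all small $\eta>0$, the same selections begin a strict run on $s+\eta s'$. It can continue with any OMP run on the projection of $s'$ in the system modulo $I$.

Among sets $\Lambda_0$ with $|\Lambda_0|\le m$ and complete strict runs on signals in $\operatorname{span}\Lambda_0$, maximize the score
$$|I\setminus\Lambda_0|-|\Lambda_0|/D_0.$$
The empty run scores zero. So $|\Lambda_0|\le m/2$ and $|I|\le m$ at the maximum. Independence places the signal in $\operatorname{span}(I\cap\Lambda_0)$, so maximality also gives $\Lambda_0\subset I$.

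Concatenating a run that violates (13) would increase the score. This proves (13). In particular, OMP on the projected atom $o$ selects $o$ and stops. Concatenating this run and then a run on $\Lambda$ shows that the latter makes at most $(|\Lambda|+1)/D_0$ errors. This gives (14). □

### B. Finding a Separated Cluster

If $\operatorname{err}(\Lambda)=0$, every signal in $\operatorname{span}\Lambda$ attains its maximal correlation on $\Lambda$. We call this the *maximum principle*. Apply it to the projection of an atom $\varphi_j$, $j\notin\Lambda$, onto $\operatorname{span}\Lambda$. With $G$ the Gram matrix, we obtain
$$\operatorname{dist}(\varphi_j,\operatorname{span}\Lambda)^2\ge G_{jj}-\max_{i\in\Lambda}|G_{ij}|.\tag{15}$$
We measure distances with the metric
$$\Delta(i,j)=\min_{|\zeta|=1}\|\varphi_i-\zeta\varphi_j\|=\big(G_{ii}+G_{jj}-2|G_{ij}|\big)^{1/2}.$$

*Lemma 4.2:* Consider a system of $N'$ pairwise independent atoms in $\mathbb F^d$, with $\operatorname{err}(\Lambda)=0$ whenever $|\Lambda|\le3$. Let $\rho$ be an integer with $4\le\rho\le d$, and suppose $\log N'\ge C\log^2d/\log\rho$. After projecting out one atom and rescaling by a common factor, some $2d$ atoms have norm at most one and Gram matrix $\tilde G$ satisfying
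$$\tilde G_{jj}-|\tilde G_{ij}|\ge\frac1{8\rho^2}\quad(i\ne j).\tag{16}$$

*Proof:* Let $j'$ be a nearest neighbor of $j$, and put $v_j=\Delta(j,j')$. Let $u_j=\varphi_j-\zeta\varphi_{j'}$ attain this distance.

**Step 1: Differences at distinct scales or locations are nearly orthogonal.** By the maximum principle for one atom, $G_{jj}-|G_{jj'}|$ and $G_{j'j'}-|G_{jj'}|$ are nonnegative. They sum to $v_j^2$, and they are the correlations of $u_j$ with its two atoms. The principle for two atoms now gives $|\langle u_j,\varphi_k\rangle|\le v_j^2$ for all $k$. Hence
$$|\langle u_i,u_j\rangle|\le2\min(v_i,v_j)^2.\tag{17}$$

Suppose that the pairs $\{i,i'\}$ and $\{j,j'\}$ are at distance $\Delta>0$. By symmetry, assume the longest of the four atoms is $a$, where $\{a,a'\}=\{j,j'\}$. Put $g=G_{aa}$. For $k\in\{i,i'\}$, we have $g-|G_{ak}|\ge\Delta^2/2$.

Write $u_i=u+\beta\varphi_a$ with $u\perp\varphi_a$. Then $|\beta|\le v_i^2/g$, and all correlations of $u$ are at most $2v_i^2$. For any scalar with $|\theta|=\Delta^2/(4v_i^2)$, the signal $\varphi_a+\theta u$ has correlation at most $g$ on $\{a,i,i'\}$. By the maximum principle, the same holds at $a'$. Choosing the phase of $\theta$ yields
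$$|\theta|\,|\langle u,\varphi_{a'}\rangle|\le g-|G_{aa'}|\le v_j^2.$$
It follows that
$$|\langle u_i,u_j\rangle|\le|\langle u,\varphi_{a'}\rangle|+|\beta|v_j^2\le6v_i^2v_j^2/\Delta^2.\tag{18}$$

Call $i$ and $j$ *linked* if $v_i/v_j\in[1/(8d),8d]$ and $\Delta(i,j)\le8d\max(v_i,v_j)$. For unlinked indices, (17) or (18) gives $|\langle u_i,u_j\rangle|<v_iv_j/d$. By Gershgorin's theorem, a pairwise unlinked family has at most $d$ members. Taking a maximal such family, we find an index $j$ linked to at least $N'/d$ indices. These indices have mutual distances at least $v_j/(8d)$ and diameter at most $2(8d)^2v_j$.

**Step 2: A cluster with small aspect ratio.** We claim that some set $A$ of $12d\rho^2$ indices has minimum distance $v$ and diameter at most $\rho v$.

Otherwise, a maximal separated subset splits any set of diameter at most $L$ into fewer than $12d\rho^2$ pieces of diameter at most $2L/\rho$. After $C\log d/\log\rho$ iterations, the set found in Step 1 is split into singletons. This gives $\log(N'/d)\le C\log^2d/\log\rho$. That contradicts the hypothesis when its constant is large enough.

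**Step 3: Projection.** Let $o$ be a shortest atom in $A$, and let $\psi_i$ be the projection of $\varphi_i$ orthogonal to $\varphi_o$. Then $\|\psi_i\|\le\rho v$ on $A$.

Take distinct $i,j\in A\setminus\{o\}$, with $\varphi_j$ at least as long as $\varphi_i$. By (15), $\operatorname{dist}(\varphi_j,\operatorname{span}\{i,o\})^2\ge v^2/2$. Thus
$$\|\psi_i\|^2+\|\psi_j\|^2-2|\langle\psi_i,\psi_j\rangle|\ge v^2/2.$$
By the pigeonhole principle, some $2d$ of these vectors have squared norms within $v^2/4$ of each other. Dividing them by $\rho v$ gives (16). □

### C. Proof of Theorem B

Write $\sigma=\log d/\log N+\log\log N/\log d$ and $\varepsilon=C_2\sigma^{1/3}$, with $C_2$ sufficiently large. The theorem is trivial for $\varepsilon\ge1$. So assume $\varepsilon<1$. Then $\log N/\log d$ and $\varepsilon\log d$ both exceed $C_2^3$.

Suppose that $w_\alpha(m)+1\le m^2/d^{1+\varepsilon}$. Put $D=d^{1+\varepsilon}/(4m)$. Then
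$$d^{\varepsilon/2}\le D\le m/4,\qquad\sqrt d\le m\,d^{-\varepsilon/2}.$$
Apply Lemma 4.1 with $D_0=2D$. The projected system has at least $N/2$ pairwise independent atoms, and it has no errors on sets of at most three atoms. Lemma 4.2 applies with some $\rho$ satisfying $\log\rho\le C\sigma\log d$.

We obtain a system containing a set $\mathcal P$ of $2d$ atoms that have norm at most one and satisfy (16). By (14),
$$\operatorname{err}(\Lambda)\le|\Lambda|/D\quad\text{for }|\Lambda|\le m/4.\tag{19}$$

Set $q=\lceil8/\varepsilon\rceil$. For $0\le i\le q$, define
$$\delta_i=\frac{10^{-4i}}{16\rho^2},\qquad K=\frac{C_1\log N}{\delta_q},\qquad b_i=4K^{19(q-i)},\qquad\Theta=100K^{26}b_0^2.$$
Since $\sigma\log d\ge1$, we have
$$\log\Theta\le Cq(q+\sigma\log d)\le C\varepsilon^{-2}\sigma\log d.$$
Our choice of $C_2$ therefore ensures $\Theta\le d^{\varepsilon/8}\le D^{1/4}$.

We prove the following statement by induction on $i$.

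> $(H_i)$ Every $T\subset\mathcal P$ with $|T|\le D^{(i+2)/2}$ contains at most $|T|/D$ atoms that are $(\delta_i,b_i)$-redundant in $T$.

For $i=0$ and $j\in T$, inequality (19) gives $\operatorname{err}(T\setminus\{j\})=0$. By (15) and (16), atom $j$ has squared distance at least $2\delta_0$ from the span of the others. So no atom is redundant.

Assume $(H_i)$ with $i<q$, and let $1\le t=|T|\le D^{(i+3)/2}$. Put
$$b=b_{i+1},\qquad n=\lceil K^{26}bt/D^2\rceil,\qquad k=K^7\sqrt{nbt},\qquad\ell=\lfloor k/D\rfloor.$$
The choice of $n$ gives $\ell\le n/K^6$ and
$$k\le\frac\Theta{100}\Big(\sqrt t+\frac tD\Big).$$
From $\Theta\le D^{1/4}$, we get $k\le D^{(i+2)/2}$. From $t\le2d$ and $\Theta\le d^{\varepsilon/2}$, we get $k\le m/4$. Thus (19) and $(H_i)$ supply the hypotheses of Theorem 3.2 with $\delta=\delta_i$. The number of $(\delta_{i+1},b_{i+1})$-redundant atoms in $T$ is at most
$$100b(n-1)\le\Theta t/D^2\le t/D.$$
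This proves $(H_{i+1})$.

Finally, $D^{(q+2)/2}\ge2d$. So $(H_q)$ allows at most $2d/D$ redundant atoms in $\mathcal P$. Proposition 2.1 provides at least $2d/3$. Since $D>3$, this is a contradiction. □

*Remark 4.3:* Two limitations remain. First, the bounds above are not sharp for dictionaries that are both badly conditioned and only polynomially redundant. Second, Theorem B does not cover $\alpha=1$. The tolerance is used only in Lemma 4.1, where it prevents a small perturbation from overturning an exact tie. Theorem A needs no tolerance.
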